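# How Many Tests Does a Probabilistic Knowledge-Based Program Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic knowledge-based program (PKBP) sees its belief state only through the tests written in its text. We ask how many tests it needs in order to act well. We show that polynomially many tests $P(\varphi)\ge p$, chosen at random in advance, suffice to sample approximately from any belief state. As a consequence, at polynomial horizons, every factored POMDP with bounded Lipschitz rewards has a near-optimal PKBP with polynomially many distinct tests. Combining their outcomes may be costly. For bounded state-based rewards, polynomial horizons, and conditions which may share subformulas, polysize PKBPs nearly match every reactive policy after every history if and only if NP ⊆ P/poly. With no complexity assumption, reactive policies can be exponentially more succinct than PKBPs at exponential horizons, and even at linear horizons if inference has a small additive error. Finally, for polynomial horizons, bounded state-based rewards and exact inference, atoms over several independent copies of the state close the gap.

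## 1 Introduction

An agent controlling a partially observable Markov decision process (POMDP) can replace its history by its belief state without losing any value [Åström, 1965]. *Probabilistic knowledge-based programs* (PKBPs), introduced by Lang and Zanuttini [2015], turn this principle into a language for policies. They are sequences, branches and loops whose conditions compare the current probabilities of propositional formulas.

However, a PKBP does not hold its belief state. It has no variables, cannot look at its observations, and cannot insert the answer to one query into the next. The belief state has exponentially many coordinates, and the program sees only the few comparisons that its author wrote down. This raises a question which seems not to have been asked: *how many tests does a PKBP need, and can a short PKBP do as well as a short policy which remembers its history?*

Lang and Zanuttini show that PKBPs can be more succinct than all *reactive* policies (those executable in polytime), unless NP ⊆ P/poly. They also state informally that PKBPs are never less succinct than other representations, and prove this for $\alpha$-vectors given explicitly or by decision trees. The general case turns out to be quite different.

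Our main tool is that a PKBP can *sample* from its own belief state, using polynomially many tests $P(\varphi)\geq p$. Hence polynomial-time planners which work from such samples compile into polysize PKBPs, with a small loss. Moreover, for bounded Lipschitz rewards, a number of tests polynomial in the problem size, the horizon, the Lipschitz constant and $1/\varepsilon$ suffices for $\varepsilon$-optimal behaviour.

At polynomial horizons, the remaining cost is that of combining the tests. We characterize it for bounded state-based rewards, counting shared subconditions once. Polysize PKBPs nearly match all reactive policies after every history exactly when NP ⊆ P/poly. So the very assumption under which PKBPs are known to beat reactive policies also makes reactive policies beat PKBPs. For optimal policies, NP is replaced by PSPACE.

Our tests become more numerous as the horizon grows, and they involve exponentially small probabilities. We prove unconditionally that neither feature can be removed. In particular, in a family of POMDPs of size $\mathrm{poly}(m)$ and horizon at most $4^m$, a reactive policy with $O(m)$ bits of memory has value at least $1$, while all PKBPs of size at most $2^{m/10}$ have exponentially small value.

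Sections 2 and 3 give background and related work. Section 4 constructs the sampler, and Section 5 applies it. Section 6 contains the unconditional lower bounds, and Section 7 an extension of the language. We conclude in Section 8.

## 2 Preliminaries

A *factored POMDP* $\Pi$ has states $S=\{0,1\}^n$, given by variables $x_1,\dots,x_n$, a set of actions $A$ and a set of observations $\Omega$. Its initial belief state is given by a Bayesian network, and its dynamics by two-slice networks, all with rational tables. We write $|\Pi|$ for the size of this description.

The reward $R(\mathbf b)$ is a function of the belief state, and **we always assume $R(\mathbf b)\in[0,1]$**. It is *$\kappa$-Lipschitz* if $|R(\mathbf b)-R(\mathbf b')|\le\kappa\|\mathbf b-\mathbf b'\|_1$. It is *state-based* if it is given by a linear expression $\sum_i c_iP(\varphi_i)$, in which case it is $1$-Lipschitz.

A *history* $h$ is a sequence of $|h|$ action–observation pairs. It is *feasible* if its observations have positive probability given its actions, and then $\mathbf b_h$ is the resulting belief state. Given a horizon $H$, a *policy* $\sigma$ maps every history of length less than $H$, feasible or not, to an action. We write $M\le H(|A||\Omega|)^H$ for the number of these histories. The *value* of $\sigma$ is the expected sum of rewards at steps $1,\dots,H$.

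A policy is *reactive* if its next action can be computed in time polynomial in its size and in $|\Pi|$. It then unrolls into a Boolean circuit, reading the history, whose size is polynomial in these quantities and $H$.

**Programs** PKBPs are built from actions by sequence, **if** and **while**. Conditions are Boolean combinations of comparisons between polynomial expressions in atoms $P(\varphi)$, evaluated in the current belief state. A *threshold PKBP* uses only comparisons $P(\varphi)\ge p$, which we call *threshold tests*.

The *size* of a PKBP is the length of its text, except that a Boolean subcondition repeated within a condition is counted once. Hence conditions are circuits over comparisons. This convention only strengthens our lower bounds. We also use a measure which ignores how atoms are combined.

**Definition 1.** *A PKBP is $B$-sparse if it contains at most $B$ occurrences of actions, and its atoms $P(\varphi)$ involve at most $B$ distinct formulas $\varphi$.*

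A PKBP which stops, or loops without acting, is deemed to repeat a default action from then on. This can only increase its value. After any step, its *control point* is the action occurrence just executed, or "stopped". The control point determines the last action taken and, together with the future belief states, the rest of the execution. A $B$-sparse PKBP has at most $B+1$ control points.

**Comparing Policies** A policy which copies a state-independent observation is equivalent to no PKBP at all, so we compare values rather than behaviours. Let $V^\sigma(h)$ be the expected reward at steps $|h|+1,\dots,H$ if $\sigma$ is followed after $h$.

**Definition 2.** *For $\varepsilon\in(0,1)$, a PKBP $\pi$ $\varepsilon$-dominates $\sigma$ if $V^\pi(h)\ge V^\sigma(h)-\varepsilon$ for every history $h$ which $\pi$ generates with positive probability.*

In words, handing control over to $\sigma$ never gains more than $\varepsilon$. The empty history shows that the value of $\pi$ is at least that of $\sigma$, minus $\varepsilon$.

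**Example 2.1.** *A princess is behind one of $2^m$ doors, and the agent selects a door by spelling its number with actions $0$ and $1$. Two natural rules are "select a door at random according to the belief state" and "select the likeliest door". We will see that the first can be approximated by a short, randomly drawn PKBP, while the second requires exponential size in general.*

**Guessing Games** In lower bounds we take $A=\Omega=\{0,1\}$ and describe a POMDP by what happens to its *main variables*, which include a clock and are initially known. Each step is computed by a polysize circuit which reads these variables and the action, and may toss coins of rational bias. This yields a polysize factored POMDP: each gate and each coin becomes an auxiliary state variable with at most two parents, and coins not used at a step are set to $0$. Tests may mention auxiliary variables.

A *guessing game* has three phases. In a *preparation*, actions have no effect on the main variables. Then some main variables are erased, and one idle step follows. Finally the agent *spells* an answer, one bit per step, receiving constant observations. No coins are tossed after the erasure. Hence:

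$(\ast)$ *During spelling, the whole state is a function of the main variables which survived the erasure, of the action taken at the idle step, and of the bits spelled so far.*

## 3 Related Work

For nonprobabilistic knowledge-based programs, Lang and Zanuttini [2013] define standard policies as a sublanguage, so that these cannot be more succinct. PKBPs contain no such sublanguage. Bramblett and Srivastava [2024] optimize the thresholds in belief queries supplied by a user, whereas we ask how many queries are needed. Value-directed compression [Poupart and Boutilier, 2002] looks for a linear summary of the belief state which can be updated on its own. Our summary consists of bits and need not be updatable, since a PKBP always queries the true belief state.

Montanari [2015] shows that reducing data to sufficient statistics can make an easy estimation problem hard. Proposition 5.5 exhibits this phenomenon for belief states and characterizes it. Its lower bound for optimal policies is in the tradition of Papadimitriou and Tsitsiklis [1987].

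Several of our techniques are adapted from other areas. The idea behind Proposition 4.1 comes from $\ell_1$-sampling in data streams [Monemizadeh and Woodruff, 2010], and in particular from precision sampling [Andoni *et al.*, 2011]. We combine it with parity hashing [Valiant and Vazirani, 1986; Ermon *et al.*, 2013], so as to use only one-bit answers about unweighted sets. Section 5 uses standard policy improvement (see Hauskrecht [2000]), uniform estimation of policy values [Kearns *et al.*, 1999], and minimum-distance estimation [Yatracos, 1985]. Section 6 adapts lower bounds for sketching the $\ell_\infty$ norm [Bar-Yossef *et al.*, 2004] and for learning parities from statistical queries [Kearns, 1998].

## 4 Sampling with Threshold Tests

The usual way to sample from a belief state is to draw $x_1$, then $x_2$ given $x_1$, and so on. Writing down all the queries that this may ask takes exponential space. We instead fix all tests before seeing the belief state.

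A tuple of conditions $Y=(Y_1,\dots,Y_n)$ maps a belief state $\mathbf b$ to the state $Y(\mathbf b)$ whose $i$th bit is the truth value of $Y_i$ in $\mathbf b$.

**Proposition 4.1.** *Given $n$ and $\delta\in(0,1)$, one can draw, in time polynomial in $n$ and $1/\delta$, a tuple $Y$ of Boolean combinations of threshold tests such that, for every $\mathbf b$, the distribution of $Y(\mathbf b)$ is within total variation distance $\delta$ of $\mathbf b$.*

*Proof.* Let $\eta=2^{-r}$ be the largest power of $2$ not exceeding $\delta/6$. Let $J$ be the least power of $2$ with $J\ge2(n+3r)$, and set $K=J/\eta^2$ and $D=JK$. From $J\le2^{J/2}$ we get $K2^{-J}\le\eta2^{-n}$.

Consider the $D$ pairs $(q,p)$ with $q=2^{-j}$ and $p=\ell q$, for $1\le j\le J$ and $K<\ell\le2K$. The intervals $(p-q,p]$ partition $(K2^{-J},K]$, and $q\le(p-q)/K$. Let $\Lambda(\beta)$ be the sum of $q$ over the pairs with $p\le\beta$. This is the total length of the intervals ending at or before $\beta$, so
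$$\Lambda(\beta)\le\beta\ \ (\beta\ge0),\qquad \Lambda(\beta)\ge(1-1/K)\beta-\eta2^{-n}\ \ (0\le\beta\le1).\tag{1}$$

A *trial* draws one pair uniformly, and a conjunction $\varphi$ of $j$ independent, uniformly random affine equations in $x_1,\dots,x_n$ over $\mathbb F_2$. Parities have polysize formulas, hence so does $\varphi$. The trial *accepts* if $P(\varphi)\ge p$, and the $i$th bit of its *output* is the truth value of $P(\varphi\wedge x_i)\ge p$.

Fix $\mathbf b$ and a pair $(q,p)$. The events $s\models\varphi$ have probability $q$ and are pairwise independent. Hence, conditionally on $s\models\varphi$, we have $P(\varphi)=\mathbf b(s)+Z_s$ with $Z_s\ge0$ and $\mathbb E Z_s\le q$.

If $s\models\varphi$, $\mathbf b(s)\ge p$ and $Z_s<p$, then the trial accepts and outputs $s$. By Markov's inequality, $Z_s\ge p$ has conditional probability at most $1/K$. Averaging over the pairs, and using (1) and $2/K\le\eta$, we get
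$$\Pr[\text{accept and output }s]\ \ge\ \frac{(1-1/K)\Lambda(\mathbf b(s))}{D}\ \ge\ \frac{(1-\eta)\mathbf b(s)-\eta2^{-n}}{D}.\tag{2}$$
In particular, $\Pr[\text{accept}]\ge(1-2\eta)/D$.

We now bound acceptance from above. When the trial accepts, $\sum_{s\models\varphi}\mathbf b(s)/P(\varphi)=1$. So for a fixed pair,
$$\Pr[\text{accept}]=\sum_s q\ \mathbb E\Big[\mathbf 1_{\text{accept}}\,\frac{\mathbf b(s)}{P(\varphi)}\ \Big|\ s\models\varphi\Big].$$
A state with $\mathbf b(s)\ge(1-\eta)p$ contributes at most $q$. For any other state, acceptance requires $Z_s>\eta p$, which has conditional probability at most $1/(\eta K)$. Such a state therefore contributes at most $q\,\mathbf b(s)/(p\eta K)\le\mathbf b(s)/(\eta K^2)$. Averaging over the pairs gives
$$\Pr[\text{accept}]\le\frac1D\sum_s\Lambda\Big(\frac{\mathbf b(s)}{1-\eta}\Big)+\frac1{\eta K^2}\le\frac1D\Big(\frac1{1-\eta}+\eta\Big)\le\frac{1+3\eta}D.\tag{3}$$

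By (2) and (3), conditionally on acceptance, the output is $s$ with probability at least $(1-4\eta)\mathbf b(s)-\eta2^{-n}$. Its distribution is thus within $5\eta$ of $\mathbf b$.

Finally, draw $2rD$ independent trials. The probability that none accepts is at most $e^{-2r(1-2\eta)}\le\eta$. Let $Y_i$ express that some trial accepts and that the first accepting trial has $i$th output bit $1$. This is a polysize formula over threshold tests, and the total error is at most $6\eta\le\delta$. $\square$

A *sampling policy* is a sequence of circuits $C_0,\dots,C_{H-1}$. At step $t$, the circuit $C_t$ receives fresh independent samples from the current belief state, together with fair coins, and outputs an action. This covers, for instance, Monte-Carlo tree search [Silver and Veness, 2010] when it is restarted from such samples at each step with a bounded budget.

**Proposition 4.2.** *For every sampling policy whose circuits have total size $c$, there is a loop-free threshold PKBP, of size polynomial in $n,H,|A|,c,1/\varepsilon$, whose value is lower by at most $\varepsilon$.*

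*Proof.* Replace each sample by an independent tuple $Y$ with $\delta=\varepsilon/(cH)$, and each coin by a random constant. For step $t$, write a case statement with one branch per action $a$, guarded by "$C_t$ outputs $a$". The sequence of these $H$ statements is a random PKBP.

The belief state at step $t$ is independent of the tuples used at that step. So the PKBP and the sampling policy can be coupled so as to agree except with probability $c\delta$. The average loss is at most $c\delta H=\varepsilon$, and some outcome of the random choices does at least as well as the average. $\square$

**Example 4.3 (cont'd).** *Draw one tuple $Y$ for the $m$ bits of the princess's door, and spell bit $i$ according to $Y_i$. Spelling does not change the belief about the princess, so the same sample is recomputed at each step, although the program cannot store it.*

## 5 Polynomial Horizons

We now use samples to compete with an arbitrary policy $\sigma$. The program does not try to recover its actual history. At each step it chooses a history after which $\sigma$ would do well from the current belief state, and acts as if this were its past.

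For any history $g$, let $U_g(\mathbf b)$ be the expected reward over $H-|g|$ steps, starting from $\mathbf b$ and acting as $\sigma$ would after $g$. For feasible $h$, let $W(h)=\max_{|g|=|h|}U_g(\mathbf b_h)$. Then $W(h)\ge U_h(\mathbf b_h)=V^\sigma(h)$.

**Lemma 5.1.** *Assume that after each history $h$ which it generates, with $|h|<H$, $\pi$ takes the action $\sigma(g)$ for some $g$ with $|g|=|h|$ and $U_g(\mathbf b_h)\ge W(h)-\varepsilon/H$. Then $\pi$ $\varepsilon$-dominates $\sigma$.*

*Proof.* With $a=\sigma(g)$, and summing over the possible observations,
$$W(h)-\frac\varepsilon H\le\sum_o\Pr(o\mid h,a)\big(R(\mathbf b_{hao})+U_{gao}(\mathbf b_{hao})\big)\le\sum_o\Pr(o\mid h,a)\big(R(\mathbf b_{hao})+W(hao)\big).$$
Backward induction gives $V^\pi(h)\ge W(h)-(H-|h|)\varepsilon/H$. $\square$

**Lemma 5.2.** *Let $\gamma\in(0,1)$, and fix at most $M'$ belief states and at most $M'$ functions $f:S\to[0,1]$. For $k=\lceil2\gamma^{-2}\ln(4M'^2)\rceil$, there are tuples $Y^1,\dots,Y^k$ of threshold conditions, each of size polynomial in $n$ and $1/\gamma$, such that for all these $\mathbf b$ and $f$,*
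$$\Big|\frac1k\sum_{i=1}^kf(Y^i(\mathbf b))-\mathbf b\cdot f\Big|\le\gamma.$$

*Proof.* Draw the tuples independently with $\delta=\gamma/2$. For given $\mathbf b$ and $f$, the bias is at most $\gamma/2$. By Hoeffding's inequality, a further deviation of $\gamma/2$ has probability at most $2e^{-k\gamma^2/2}\le1/(2M'^2)$. A union bound concludes. $\square$

**Number of Tests** The next result applies in particular to optimal policies. It also covers information-gathering rewards such as $\frac1n\sum_i(1-P(x_i)P(\overline x_i))$.

**Proposition 5.3.** *If $R$ is $\kappa$-Lipschitz, then every policy $\sigma$ is $\varepsilon$-dominated by a loop-free threshold PKBP with $H|A|$ occurrences of actions, whose distinct tests have total size polynomial in $n,H,\log(|A||\Omega|),\kappa,1/\varepsilon$.*

*Proof.* We first show that $U_g$ is $H(2\kappa+1)$-Lipschitz. Extend $R$ to nonnegative vectors by $\tilde R(v)=\|v\|_1R(v/\|v\|_1)$ and $\tilde R(0)=0$. For nonzero $u,v$ we have
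$$\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|u-v\|_1,$$
so $\tilde R$ is $(2\kappa+1)$-Lipschitz. When acting as $\sigma$ would after $g$, the unnormalized belief state after observations $w$ is $Q_w\mathbf b$ for some nonnegative matrix $Q_w$. For each length $t$, the matrix $\sum_{|w|=t}Q_w$ preserves total mass, so $\sum_{|w|=t}\|Q_wv\|_1\le\|v\|_1$ for every real vector $v$. The claim follows from $U_g(\mathbf b)=\sum_{1\le|w|\le H-|g|}\tilde R(Q_w\mathbf b)$.

Let $\gamma=\varepsilon/(8H^2(2\kappa+1))$. Apply Lemma 5.2, with $M'=M^2$, to the belief states $\mathbf b_h$ and the indicator functions of the sets $E_{h,h'}=\{s\mid\mathbf b_h(s)>\mathbf b_{h'}(s)\}$. Here $h,h'$ range over feasible histories of length less than $H$.

At step $t$, given the $k$ samples, choose a feasible $h'$ of length $t$ such that the probability of each of these sets under $\mathbf b_{h'}$ is within $\gamma$ of its frequency among the samples. The actual history $h$ qualifies, so $h'$ exists, and
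$$\|\mathbf b_h-\mathbf b_{h'}\|_1=2\big(\mathbf b_h(E_{h,h'})-\mathbf b_{h'}(E_{h,h'})\big)\le4\gamma.$$
Choose $g$ of length $t$ maximizing $U_g(\mathbf b_{h'})$, and take the action $\sigma(g)$. Then $U_g(\mathbf b_h)\ge W(h)-8\gamma H(2\kappa+1)=W(h)-\varepsilon/H$, so Lemma 5.1 applies. With a fixed rule for ties, the action at step $t$ is a Boolean function of the tests, and can be written as a case statement. $\square$

The tests are drawn without looking at the dynamics. Only their Boolean combination depends on $\Pi$ and $\sigma$, and this combination may be large.

**Size of Programs** For state-based rewards, $U_g$ is linear, and we write $U_g(\mathbf b)=H\,\mathbf b\cdot\alpha_g$ with $\alpha_g:S\to[0,1]$.

**Lemma 5.4.** *If $R$ is state-based and $\sigma$ is computed by a circuit $C$, then a circuit of size polynomial in $|\Pi|,H,|C|,1/\gamma$ maps each pair $(g,s)$ to a dyadic number $\tilde\alpha_g(s)\in[0,1]$ within $\gamma$ of $\alpha_g(s)$.*

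*Proof.* Simulate $\Pi$ from $s$, feeding $C$ with $g$ followed by the simulated history, and divide the total reward by $H$. Rounding all probabilities to polynomially many bits introduces a bias of at most $\gamma/3$. By Hoeffding's inequality and a union bound, some fixed choice of random bits makes the average of $O(\gamma^{-2}(n+\log M))$ simulations deviate from its mean by at most $\gamma/3$, for all $(g,s)$ at once. Hardwire these bits and round the result. $\square$

**Proposition 5.5.** *Consider factored POMDPs with state-based rewards.*

1. *Every policy computed by a circuit $C$ is $\varepsilon$-dominated by a PKBP of size $\mathrm{poly}(|\Pi|,H,|C|,1/\varepsilon)$ if and only if* NP ⊆ P/poly.
2. *Every policy is $\varepsilon$-dominated by a PKBP of size $\mathrm{poly}(|\Pi|,H,1/\varepsilon)$ if and only if* PSPACE ⊆ P/poly.

*In the "if" directions, loop-free threshold PKBPs suffice. The "only if" directions hold already for $\varepsilon=1/4$.*

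*Proof.* *Sufficiency in 1.* Let $\gamma=\varepsilon/(4H^2)$. Apply Lemma 5.2 to the belief states $\mathbf b_h$ and the functions $\tilde\alpha_g$, and call $\frac1k\sum_i\tilde\alpha_g(Y^i(\mathbf b_h))$ the *score* of $g$. It is within $2\gamma$ of $\mathbf b_h\cdot\alpha_g$. Hence a history $g$ of length $|h|$ with maximal score satisfies $U_g(\mathbf b_h)\ge W(h)-4\gamma H$, as required by Lemma 5.1.

The score is computed from $g$ and the samples by a polysize circuit. So a maximizer can be found by binary search with polynomially many satisfiability queries. If NP ⊆ P/poly, then this search, followed by $C$, is a polysize circuit over the tests.

*Sufficiency in 2.* It is enough to dominate one policy $\sigma^*$ which is optimal after every feasible history. Let $p(h,s)$ be the probability, given the actions of $h$, of receiving its observations and ending in $s$. Let $v(h)=0$ for $|h|=H$, and otherwise
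$$v(h)=\max_a\sum_o\Big(v(hao)+\sum_sp(hao,s)R(s)\Big),$$
where $R(s)$ is the reward of state $s$. Let $\sigma^*(h)$ be the first maximizing action.

All these numbers have a common denominator of polynomial length, and $p(h,s)$ is a sum over sequences of states. So $\sigma^*$ is computable in polynomial space. The same then holds of $\alpha_g(s)$, and of a history maximizing the score defined with $\alpha_g$ in place of $\tilde\alpha_g$. If PSPACE ⊆ P/poly, we conclude as above.

*Necessity in 1.* Consider the following guessing game. The preparation draws, and shows one bit at a time, a uniformly random set $F$ of 3-clauses over $m$ variables and a uniformly random assignment $w$. Then $w$ is erased. The agent spells an assignment, and receives reward $1$ if it satisfies $F$. The policy $\sigma$ which remembers $w$ and spells it has a polysize circuit.

Assume that a polysize PKBP $\pi$ $1/4$-dominates $\sigma$, and let $F$ be satisfiable. With positive probability, the preparation draws $F$ together with a model $w$ of it. After the idle step of such a history, $\sigma$ wins for sure. Since the rest of the game is deterministic, so does $\pi$.

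All belief states in this game are concentrated on one state. By $(\ast)$, during spelling this state can be computed from $F$, the control point at which spelling began, and the bits spelled. So, given $F$, we can simulate $\pi$ in polytime from *each* control point. (A loop without actions is detected when a condition is revisited.) Then $F$ is satisfiable if and only if one of these runs spells a model. This puts 3-SAT in P/poly.

*Necessity in 2.* True quantified Boolean formulas have a public-coin interactive proof with a polytime verifier, which some prover makes accept with probability $1$. False ones are accepted with probability at most $1/4$, whatever the prover [Shamir, 1992].

Let the POMDP draw and show a random string $F$ of length $m$, and idle for one step. It then runs the verifier on $F$, reading the prover's bits from the actions and showing each coin as it is tossed. Acceptance yields reward $1$. Again belief states are concentrated on one state, and a polysize PKBP can be simulated from each control point.

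Suppose that the PKBP $1/4$-dominates $\sigma^*$. If $F$ is true, then some control point leads to acceptance with probability at least $3/4$. If $F$ is false, then none exceeds $1/4$. Repeated simulation distinguishes these cases with error less than $2^{-m}$. Fixing the random bits gives a polysize circuit for a PSPACE-complete problem. $\square$

The necessity in item 1 uses rare histories. Under a stronger assumption, the gap already appears in the value at the initial belief state. Let $f$ be a one-way function against polysize circuits. In the game above, replace $F$ by $f(w)$, and reward the spelling of a preimage. Then $\sigma$ has value $1$, while the same simulation shows that polysize PKBPs have negligible value.

## 6 Unconditional Lower Bounds

The results of this section use no complexity assumption. They concern the value at the initial belief state. They hold whatever the size of the formulas $\varphi$, and whatever functions of the numbers $P(\varphi)$ the conditions compute.

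**Long Horizons** We first show that the dependence on $H$ in Proposition 5.3 cannot be made polylogarithmic. The agent gets a tip about the princess, which is then buried under other information. The tip still determines the likeliest door, but a sparse program cannot find it.

**Proposition 6.1.** *For every sufficiently large multiple $m$ of $10$, there are a POMDP of size $\mathrm{poly}(m)$ with state-based rewards and a horizon $H\le4^m$ such that:*

- *a reactive policy of size $\mathrm{poly}(m)$, using $O(m)$ bits of memory, has value at least $1$;*
- *every $2^{m/10}$-sparse PKBP has value at most $10\cdot2^{-m/10}$.*

*Proof.* Let $L=2^{m/10}$, $N=L^{10}$ and $Z=L+(N-1)/2$. The POMDP repeats the following guessing game on $N$ doors, resetting its main variables between rounds.

1. A *tip* $j$ is drawn uniformly. The princess's door $s$ is set to $j$ with probability $(2L-1)/(2Z)$, and is drawn uniformly otherwise. The bits of $j$ are shown.
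2. The doors are visited in order. Each door other than $j$ and $s$ is opened with probability $1/2$, and the agent sees whether it is. The state keeps no record of this.
3. The tip is erased. After the idle step, the agent spells a door $\hat s$, and receives reward $1$ if $\hat s=s$.

A round takes $N+O(m)$ steps. We let $H$ cover $\lceil Z/L\rceil$ rounds, so that $H\le4^m$.

Fix a round and the history before it. For $i\ne j$, let $w_i=1$ if door $i$ stays closed, and $w_i=0$ otherwise. Define $u_j=L$, and $u_i=w_i$ for $i\ne j$. Let $\mu$ be the uniform distribution on pairs $(j,w_{-j})$. Given $j$, the prior probability of door $j$ is $L/Z$, and that of each other door is $1/(2Z)$. The likelihood of $w_{-j}$ is $2^{-(N-1)}$ if $s=j$, and $w_s2^{-(N-2)}$ otherwise. Hence
$$\Pr(j,w_{-j},s)=\mu(j,w_{-j})\,u_s/Z.$$
So the belief about $s$ during spelling is proportional to $u$, and any policy wins the round with probability
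$$\mathbb E_\mu[u_{\hat s}]/Z\ \le\ \big(1+L\Pr\nolimits_\mu[\hat s=j]\big)/Z.\tag{4}$$
The policy which stores $j$ and spells it wins each round with probability $L/Z$. This gives the first claim.

Now take an $L$-sparse PKBP, and fix the control point $\xi$ at which spelling begins. We only look at the first $m/5$ bits spelled, for which there are $L^2$ possibilities. By $(\ast)$, for each formula $\varphi$ and each of the $L^2-1$ shorter prefixes, the atom $P(\varphi)$ has value $\sum_{s\in E}u_s/\sum_su_s$ for some fixed set $E$ of doors. So there are a $0/1$ matrix $G$ with at most $L^3$ rows, and a function $f_\xi$, such that these first bits are $f_\xi(Gu)$.

Complete $w_{-j}$ with an independent fair bit $w_j$. Under $\mu$, the vector $w$ is then uniform on $\{0,1\}^N$ and independent of $j$. For a door $i$, let $G_i$ be the $i$th column of $G$, and let $X_i=\sum_{i'\ne i}w_{i'}G_{i'}$. Let $d_i$ be the total variation distance between $X_i$ and $X_i+G_i$.

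Pinsker's inequality gives $I(w_i;Gw)\ge d_i^2/2$, with mutual information in nats. Since the $w_i$ are independent, and $Gw$ takes at most $(N+1)^{L^3}$ values,
$$\sum_i d_i^2/2\ \le\ I(w;Gw)\ \le\ L^3\ln(N+1)\ \le\ mL^3.$$
By the Cauchy–Schwarz inequality, $\frac1N\sum_id_i\le\sqrt{2m}\,L^{-7/2}$, which is at most $L^{-3}$ for large $m$.

Given $j=i$, we have $Gu=X_i+LG_i$, whereas $Gw$ is an equal mixture of $X_i$ and $X_i+G_i$. Total variation distance is invariant under translation. So by the triangle inequality, the distributions of $Gu$ and $Gw$ given $j=i$ are within $Ld_i$ of each other. Therefore $(j,Gu)$ is within $L^{-2}$ of $(j,Gw)$.

Since $Gw$ is independent of $j$, the string $f_\xi(Gw)$ is a prefix of $j$ with probability $L^{-2}$. Hence $f_\xi(Gu)$ is a prefix of $j$ with probability at most $2L^{-2}$.

The actual control point may depend on $j$ and $w_{-j}$, but there are at most $2L$ control points. A union bound gives $\Pr_\mu[\hat s=j]\le4/L$. By (4), each round is won with probability at most $5/Z$. The value is thus at most $5\lceil Z/L\rceil/Z\le10/L$. $\square$

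**Approximate Inference** The tests in Section 4 have exponentially small thresholds. Since rewards are bounded, one might hope that such probabilities can always be neglected.

A *$\tau$-accurate engine* returns, for each history and each formula $\varphi$, a number within $\tau$ of $P(\varphi)$. A PKBP run with this engine uses these numbers in its conditions.

**Proposition 6.2.** *For every positive multiple $m$ of $8$, there are a POMDP of size $\mathrm{poly}(m)$ with state-based rewards, a horizon $O(m)$, and a $2^{-m/8}$-accurate engine such that:*

- *value $1$ is achieved by a polysize reactive policy and, with exact inference, by a polysize threshold PKBP;*
- *every $2^{m/8}$-sparse PKBP run with the engine has value at most $1/2+m2^{-m/2}$.*

*Proof.* The preparation draws and shows a uniformly random key $z\in\mathbb F_2^m$. It then draws a hidden uniform $x\in\mathbb F_2^m$ and sets $y=z\cdot x$. The key is erased, and the agent spells $z'$, with reward $1$ if $z'\cdot x=y$.

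Spelling $z$ wins for sure, and any other answer wins with probability $1/2$. A reactive policy can store $z$. A PKBP can read $z_i$ from the test $P(x=e_i\wedge y)\ge2^{-m}$, where $e_i$ is the $i$th unit vector.

Let $B=1/\tau=2^{m/8}$. By $(\ast)$, during spelling we have $P(\varphi)=\mathbb E_xf(x,z\cdot x)$, for a $0/1$ function $f$ determined by $\varphi$, the idle action and the bits spelled. Write $f(x,y)=f_0(x)+(-1)^yf_1(x)$, with $|f_1|\le1/2$. Then $P(\varphi)=\mathbb Ef_0+\hat f_1(z)$, where $\hat f_1$ is the Fourier transform of $f_1$. By Parseval's identity, at most $B^2/4$ keys satisfy $|\hat f_1(z)|>\tau$.

The engine returns $\mathbb Ef_0$ during spelling whenever this is $\tau$-accurate. In all other cases it returns the exact value.

Fix a $B$-sparse PKBP and a control point at which spelling begins. Consider the run in which every answer is $\mathbb Ef_0$. It spells one fixed string, and involves at most $mB$ functions $f$. For all but $mB^3/4$ keys, the actual run from this control point coincides with it.

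Summing over control points, the program spells $z$ for at most $(B+1)(mB^3/4+1)\le mB^4$ keys. These form a fraction at most $m2^{-m/2}$ of all keys. $\square$

Both proofs remain valid if conditions may also test the last observation, since it is constant during spelling.

## 7 Atoms over Several Copies

A product $P(\varphi)P(\psi)$ is the probability that one sample from the belief state satisfies $\varphi$ and that another, independent one satisfies $\psi$. This suggests a more general atom $P^k(\varphi)$, where $\varphi$ is a formula over $k$ copies of the state variables and some extra variables. Its value is the probability of $\varphi$ when the copies are drawn independently from $\mathbf b$ and the extra variables are fair coins. We count $k$ in unary in the size of a program.

Such an atom is an ordinary query to a network made of $k$ copies of the network for $\mathbf b$, plus the coins. So it can be evaluated by the same inference engine. With these atoms, the assumption in item 1 of Proposition 5.5 is no longer needed.

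**Proposition 7.1.** *For state-based rewards, every policy computed by a circuit $C$ is $\varepsilon$-dominated by a loop-free program with atoms $P^k(\varphi)$, of size polynomial in $|\Pi|,H,|C|,1/\varepsilon$.*

*Proof.* Let $\gamma=\varepsilon/(3H^2)$ and $k=\lceil\ln(2M)/\gamma\rceil$. Take $\tilde\alpha$ from Lemma 5.4, with all values multiples of $2^{-c}$. For a step $t$ and an action $a$, define
$$\Sigma_a(\mathbf b)=\sum_{|g|=t,\ \sigma(g)=a}(\mathbf b\cdot\tilde\alpha_g)^k.$$

Consider a circuit which reads states $s_1,\dots,s_k$, a string of fixed length, and integers $z_1,\dots,z_k\in[0,2^c)$. It accepts if the string is the code of a history $g$ of length $t$ with $\sigma(g)=a$, and if $z_i<2^c\tilde\alpha_g(s_i)$ for all $i$. When the states are drawn from $\mathbf b$ and the other inputs uniformly, its acceptance probability is proportional to $\Sigma_a(\mathbf b)$.

Turn this circuit into a formula $\varphi_{t,a}$ by adding one extra variable per gate, constrained to equal the value of the gate. After padding the circuits to the same number of gates, $P^k(\varphi_{t,a})$ equals $\Sigma_a(\mathbf b)$ times a positive factor independent of $a$.

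At step $t$, the program compares these atoms and takes an action $a$ for which $\Sigma_a$ is largest. Let $\beta=\max_{|g|=t}\mathbf b\cdot\tilde\alpha_g\in[0,1]$. Then $\Sigma_a\ge\beta^k$, and we may assume that $a$ is chosen among the actions prescribed by $\sigma$ at length $t$. So some $g$ with $\sigma(g)=a$ satisfies
$$\mathbf b\cdot\tilde\alpha_g\ \ge\ M^{-1/k}\beta\ \ge\ \beta-\gamma.$$
Hence $\mathbf b\cdot\alpha_g$ is within $3\gamma=\varepsilon/H^2$ of its maximum, and Lemma 5.1 applies. $\square$

## 8 Conclusion

At polynomial horizons and for bounded Lipschitz rewards, few threshold tests extract from the belief state all that is needed to act almost optimally. This relies on exponentially small probabilities and fails at exponential horizons. Even when few tests suffice, a short program may be unable to recompute what a reactive policy simply remembers. Unless NP ⊆ P/poly, neither representation subsumes the other.

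Several questions remain open. Our polynomials have large degrees, and we do not know the optimal number of tests as a function of $H$ and $\varepsilon$. We also do not know whether NP ⊄ P/poly alone yields a gap in the value at the initial belief state, at polynomial horizons and with exact inference.

## References

[Andoni *et al.*, 2011] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[Åström, 1965] K. J. Åström. Optimal control of Markov processes with incomplete state information. *J. Mathematical Analysis and Applications*, 10, 1965.

[Bar-Yossef *et al.*, 2004] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

[Bramblett and Srivastava, 2024] D. Bramblett and S. Srivastava. Belief-state query policies for user-aligned POMDPs. In *NeurIPS*, 2024.

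[Ermon *et al.*, 2013] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Embed and project: Discrete sampling with universal hashing. In *NIPS*, 2013.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13, 2000.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[Kearns *et al.*, 1999] M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[Lang and Zanuttini, 2013] J. Lang and B. Zanuttini. Knowledge-based programs as plans: Succinctness and the complexity of plan existence. In *TARK*, 2013.

[Lang and Zanuttini, 2015] J. Lang and B. Zanuttini. Probabilistic knowledge-based programs. In *IJCAI*, 2015.

[Monemizadeh and Woodruff, 2010] M. Monemizadeh and D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. In *SODA*, 2010.

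[Montanari, 2015] A. Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821, 2015.

[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Poupart and Boutilier, 2002] P. Poupart and C. Boutilier. Value-directed compression of POMDPs. In *NIPS*, 2002.

[Shamir, 1992] A. Shamir. IP = PSPACE. *J. ACM*, 39(4), 1992.

[Silver and Veness, 2010] D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. In *NIPS*, 2010.

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[Yatracos, 1985] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.
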